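\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ol}{\mathrm{ol}}
\newcommand{\fb}{\mathrm{fb}}

\title{\Large\bf A Logarithmic Limit on the Advantage of Measurement Feedback in Dissipative Switching with Imperfect Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We bound how much a measurement record can accelerate the stabilization of a quantum subspace. The system is finite-dimensional, is monitored through one diffusive channel with efficiency $\eta<1$ and measurement rate $\kappa$, and is controlled by switching among Lindblad generators of strength at most $\Gamma$. Let $\lambda_\ol$ be the best open-loop decay rate of the mean infidelity. We prove that no feedback law has a mean or almost sure rate above
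\[
c\,(\lambda_\ol+\kappa)\Big(1+\log\frac{\Gamma}{\kappa\sqrt{1-\eta}}\Big),
\]
where $c$ is an absolute constant. No assumption is made on the dimension, the dwell time or the invariance of the target. As $\Gamma\to\infty$, a refined form of the bound is attained up to an absolute factor with two generators. The logarithm is absent for classical Markov chains, and for $\eta=1$ the feedback rate can be linear in $\Gamma$. The same method shows that, for $\eta<1$, every law that is exponentially stabilizing in mean tolerates a small loop delay and a small error in the efficiency. The margins depend only on its rate, $\Gamma$ and $\eta$.
\end{abstract}

\section{Introduction}

Switching among engineered dissipators was proposed in~\cite{ST} as a way to speed up the preparation of quantum states. In~\cite{GT} the switching was made to depend on the record of a continuous measurement. Liang, Grigoletto and Ticozzi~\cite{LGT} then proved that, under invariance and Lyapunov assumptions, both open-loop and measurement-based switching make the target globally exponentially stable (GES). Their guaranteed exponent is the same for the two kinds of law, although the measurement-based laws are faster in their simulations. This leaves a basic question open: \emph{how much faster can a controller be if it reads the record?} They also list the robustness of the laws among the topics for further work.

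Several limits on quantum feedback are known. They include impossibility results and fidelity bounds~\cite{QPG,OMG}, numerical bounds for a given system~\cite{Holtorf}, and speed limits and thermodynamic inequalities under feedback~\cite{YH,TSF}. Closest in spirit is the result of Touchette and Lloyd~\cite{TL}, who bound the extra entropy reduction of closed-loop over open-loop control by the information gathered. These results do not compare optimal exponential rates, which depend on exponentially rare events. Robustness to parameter errors and to delay has been obtained for particular models and controllers~\cite{LAM,KY}. The recent review~\cite{review} counts sampling and delay among the open problems.

We work with one diffusive channel and bounded generators. There are three contributions.

(i) For $\eta<1$ we prove the bound stated in the abstract, in a sharper form and also at finite times (Theorem~\ref{Thm:Limit}). It covers every causal law, whatever its memory, regularity or switching frequency. Thus a feedback rate well above $\kappa\log(\Gamma/\kappa)$ can be matched, up to a logarithmic factor, without reading the record.

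(ii) We show that the logarithm is real and has no classical counterpart. For large $\Gamma$ the bound is attained, up to an absolute factor, by a fixed-dwell-time law that switches between two generators (Theorem~\ref{Thm:Sharp}). A probe of fixed strength can therefore buy an unbounded rate, which is impossible for a monitored Markov chain. Table~\ref{table} compares the cases.

(iii) For $\eta<1$ we prove that exponential stability in mean implies robustness to small delays and efficiency errors (Theorem~\ref{Thm:Robust}). This applies in particular to the discontinuous, filter-based laws of~\cite[Section~3]{LGT}.

\begin{table}[ht]
\centering\small
\caption{\bf Largest feedback rate as $\Gamma\to\infty$, for fixed $\kappa,\eta$ and bounded $\lambda_\ol$}
\label{table}
\begin{tabular}{l||l|l}
{\bf System} & {\bf Feedback rate} & {\bf Result}\\ \hline\hline
Markov chain & at most $(\sqrt{\lambda_\ol}+\sqrt{2\kappa})^2$ & Proposition~\ref{Prop:Classical}\\ \hline
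Quantum, $\eta<1$ & of order $\log\Gamma$ & Theorems~\ref{Thm:Limit} and~\ref{Thm:Sharp}\\ \hline
Quantum, $\eta=1$ & can be linear in $\Gamma$ & Proposition~\ref{Prop:Perfect}\\ \hline
\end{tabular}
\end{table}

A controller that is fed noise in place of the record acts in open loop. Classically, Girsanov's theorem compares the two loops at a cost that depends only on $\kappa$. By (ii), no such comparison exists for quantum systems. We instead embed the two loops in a holomorphic family of \emph{complex} records and apply a three-circles argument. On the inner circle the deformation has finite energy and can be absorbed in the undetected part of the output. On the outer circle its high frequencies are too small in amplitude to matter to generators of strength $\Gamma$.

Section~\ref{Sec:Setting} describes the model. Section~\ref{Sec:Limit} proves the comparison inequality and the rate bound, and Section~\ref{Sec:Robust} treats robustness. Section~\ref{Sec:Examples} contains the examples. Three technical lemmas are in the appendix.

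\textit{Notations:} $\|\cdot\|$ is the operator norm for operators, and the norm induced by the trace norm for maps acting on operators. $\|\cdot\|_2$ is the norm of $L^2[0,T]$. We write $e_{ij}=|i\rangle\langle j|$ and $\mathcal D_L(\rho)=L\rho L^*-\frac12\{L^*L,\rho\}$.

\section{System description and problem setting}
\label{Sec:Setting}

\subsection{Switched stochastic master equations}
On a finite-dimensional Hilbert space $\mathcal H$, fix a probe operator $C\neq0$, an efficiency $\eta\in(0,1]$, an initial state $\rho_0$ and generators
\[
\mathcal L_k(\rho)=-i[H_k,\rho]+\sum_l\mathcal D_{L_{k,l}}(\rho)+\mathcal D_C(\rho),\qquad k=1,\dots,m .
\]
A \emph{signal} is a measurable map $t\mapsto u_t$ into the probability simplex of $\mathbb R^m$, and $\mathcal L_u=\sum_ku^k\mathcal L_k$. The vertices of the simplex describe switching. The other points also cover sliding modes and bounded Hamiltonian control. A \emph{feedback law} is a signal that is a progressively measurable function of the record $Y$. The state and the record obey
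\begin{equation}\label{Eq:SME}
\begin{split}
d\rho&=\mathcal L_{u_t}(\rho)\,dt+\sqrt\eta\,\big(C\rho+\rho C^*-\Tr((C+C^*)\rho)\rho\big)\,dW,\\
dY&=\sqrt\eta\,\Tr((C+C^*)\rho)\,dt+dW .
\end{split}
\end{equation}
This contains the model of~\cite[Section~3]{LGT}. It does not contain the modulated model of~\cite[Section~4]{LGT}, where the probe is rescaled too.

We use the standard linear form of~\eqref{Eq:SME}~\cite{BG}. Under a reference measure $\mathbb Q$ for which $Y$ is a Wiener process, let
\begin{equation}\label{Eq:Linear}
d\sigma=\mathcal L_{u_t}(\sigma)\,dt+\sqrt\eta\,(C\sigma+\sigma C^*)\,dY,\qquad\sigma(0)=\rho_0 .
\end{equation}
The physical measure is $d\mathbb P=\Tr\sigma(T)\,d\mathbb Q$ up to time $T$, and $\rho=\sigma/\Tr\sigma$. Unless marked otherwise, $\E$ refers to the reference measure.

The \emph{measurement rate} $\kappa$ and the \emph{strength} $\Gamma$ satisfy
\[
\kappa=\eta\|C\|^2,\qquad \Gamma\geq\max\{\|C\|^2,\|\mathcal L_1\|,\dots,\|\mathcal L_m\|\}.
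\]

\subsection{Optimal convergence rates}
Let $\mathcal H_S$ be the target subspace and $\Pi$ the orthogonal projection on $\mathcal H_S^\perp$. The mean infidelity at time $T$ is $\E_{\mathbb P}\Tr(\Pi\rho(T))=\E\Tr(\Pi\sigma(T))$. Let $J_\ol(T)$ be its infimum over deterministic signals and $J_\fb(T)$ its infimum over feedback laws. Define
\[
\lambda_\ol=\liminf_{T\to\infty}-\frac1T\log J_\ol(T),\qquad
\lambda_\fb=\liminf_{T\to\infty}-\frac1T\log J_\fb(T).
\]
The distance to the target used in~\cite{LGT} lies between multiples of the infidelity and of its square root.

\begin{remark}\label{Rem:Periodic}
\rm Suppose that $\rho_0\geq c\mathbf I$ with $c>0$. Every state is then at most $\rho_0/c$. By linearity and positivity of~\eqref{Eq:Linear}, a law has at least the same mean rate from every initial state.

Suppose also that every $\mathcal L_k$ leaves $\mathcal H_S$ invariant. If a signal on $[0,T]$ has propagator $\Phi$ and infidelity $\varepsilon$, then $\Phi^*(\Pi)\leq(\varepsilon/c)\Pi$. Its periodic repetition has rate at least $T^{-1}\log(c/\varepsilon)$. Signals are weak limits of piecewise constant switchings, so in this case $\lambda_\ol$ is the supremum of the rates of periodic switching sequences.
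\end{remark}

\subsection{The filter driven by a complex path}
We use Clark's pathwise form of the filter~\cite{Clark}, carried over to~\eqref{Eq:Linear} in~\cite{KJ}, and evaluate it on complex paths. For $z\in\mathbb C$ set
\[
\mathcal K_z(\sigma)=\sqrt\eta\,(zC\sigma+\bar z\sigma C^*),\qquad
\mathcal T_z=e^{\mathcal K_z},\qquad
\mathcal A_u=\mathcal L_u-\tfrac12\mathcal K_1^2 .
\]
The maps $\mathcal K_z$ commute with each other, and $\|\mathcal K_z\|\leq2\sqrt\kappa\,|z|$. Let $\mathcal C$ be the Banach space of continuous paths $x:[0,T]\to\mathbb C$ with $x_0=0$. For a signal $u$ and $x\in\mathcal C$, define
\[
\sigma_t[x]=\mathcal T_{x_t}\tilde\sigma_t,\qquad
\tfrac{d}{dt}\tilde\sigma_t=\mathcal T_{-x_t}\mathcal A_{u_t}\mathcal T_{x_t}\tilde\sigma_t,\qquad\tilde\sigma_0=\rho_0 .
\]
If $Y$ is a Wiener process in a filtration to which $u$ is adapted, It\^o's formula shows that $\sigma[Y]$ solves~\eqref{Eq:Linear}. For an operator $0\leq E\leq\mathbf I$, put
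\[
F(x)=\Tr(E\sigma_T[x]).
\]
The signal $u$ and the operator $E$ are \emph{held fixed} when $x$ varies.

\begin{lemma}\label{Lem:Path}
\emph{(a)} $\sigma_t[x]\geq0$. If $w\mapsto x(w)\in\mathcal C$ is holomorphic and $s\in\mathbb R$, then $|w|^sF(x(w))$ is continuous and subharmonic away from $w=0$.

\emph{(b)} If $\eta<1$ and $h\in\mathcal C$ is absolutely continuous with $\dot h\in L^2$, then
\[
F(x+h)\leq F(x)^{1/2}F(x+2h)^{1/2}\exp\Big(\frac{\eta}{1-\eta}\|\dot h\|_2^2\Big).
\]
\end{lemma}
\emph{Proof.}
For a suitable operator $G_u$,
\begin{equation}\label{Eq:A}
\mathcal A_u(\sigma)=G_u\sigma+\sigma G_u^*+\sum_{k,l}u^kL_{k,l}\sigma L_{k,l}^*+(1-\eta)C\sigma C^* .
\end{equation}
Conjugation by $\mathcal T_{x_t}$ replaces each operator $V\in\{G_u,L_{k,l},C\}$ by $e^{-\sqrt\eta x_tC}Ve^{\sqrt\eta x_tC}$, which is holomorphic in $x_t$. The Dyson expansion in the jump terms therefore writes $\sigma_t[x]$ as a sum of integrals of terms $\Xi(x)\rho_0\Xi(x)^*$, with $\Xi$ holomorphic. The expansion converges locally uniformly in $x$. Locally, $|w|^sF(x(w))$ is thus a sum of integrals of squared Hilbert--Schmidt norms of the holomorphic functions $w^{s/2}E^{1/2}\Xi(x(w))\rho_0^{1/2}$. This proves (a).

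For (b), define $\sigma^0[x]$ and $F^0\geq0$ in the same way, but without the last term of~\eqref{Eq:A}. Let $\xi=(\xi^1+i\xi^2)/\sqrt2$, where $\xi^1,\xi^2$ are independent Wiener processes, and let $\gamma^2=(1-\eta)/\eta$. Note that
\[
\tfrac{\gamma^2}4(\mathcal K_1^2+\mathcal K_i^2)(\sigma)=(1-\eta)C\sigma C^* .
\]
By It\^o's formula, $\mathcal T_{-x_t}\sigma^0_t[x+\gamma\xi]$ solves a linear stochastic equation with bounded deterministic coefficients and drift $\mathcal T_{-x_t}\mathcal A_{u_t}\mathcal T_{x_t}$. Hence $F(x)=\E F^0(x+\gamma\xi)$.

The Cameron--Martin theorem now gives $F(x+h)=\E[F^0(x+\gamma\xi)\,\mathcal R_h]$, where $\mathcal R_h$ is the density of the shift of $\xi$ by $h/\gamma$. It satisfies $\mathcal R_h^2=\mathcal R_{2h}\exp(2\|\dot h\|_2^2/\gamma^2)$. The Cauchy--Schwarz inequality gives (b).
\hfill$\square$

\section{Limit on the convergence rate of feedback switching}
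\label{Sec:Limit}

\subsection{A comparison inequality for two records}
In this subsection $\eta<1$, and a filtration $(\mathcal F_t)$ is given. The signal $u$ is progressively measurable, $E$ may be random, and $X$ is an $(\mathcal F_t)$-Wiener process. The process $Y$ is adapted and has the law of a Wiener process. Put $D=X-Y$. The next result has the form of a dimension-free Harnack inequality in the sense of Wang~\cite{Wang}.

\begin{proposition}\label{Prop:Compare}
Fix $b>0$ and integers $1\leq a\leq n$. Set $A=2^a$ and $\delta=21\cdot64^{-n}/(1-\eta)$. There is a random variable $Q\geq0$ with
\begin{equation}\label{Eq:Q}
\E e^{sQ}\leq e^{8sT/b^2},\qquad0\leq s\leq\tfrac18,
\end{equation}
such that, whenever the quantity $B$ below is finite,
\[
\E F(X)\leq B\,\big(\E F(Y)\big)^{a/(8n)},\qquad
B:=\sup_{c,Z}\E\big[e^{2\delta Q}\Tr\sigma_T[X+cD+Z]\big].
\]
The supremum is over $c\in\mathbb C$ with $|c|\leq2A$ and adapted $\mathcal C$-valued processes $Z$ with $|Z_t|\leq12Ab$.
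\end{proposition}
\emph{Proof.}
Lemma~\ref{Lem:Track} gives, for each $j\geq0$, adapted absolutely continuous processes $X^j,Y^j$ that stay within $4^{-j}b$ of $X,Y$. Let $D^j=X^j-Y^j$ and
\[
Q=\sum_{j\geq0}2^{-j-2}\,16^{-j}\big(\|\dot X^j\|_2^2+\|\dot Y^j\|_2^2\big).
\]
The weights $2^{-j-2}$, each counted twice, sum to one. So~\eqref{Eq:Q} follows from convexity of the exponential and Lemma~\ref{Lem:Track}. For $|w|<4$ define
\[
D(w)=D-(1-w)\sum_{j\geq0}w^j(D-D^j),\qquad x(w)=Y+w^nD(w).
\]
The map $x$ is holomorphic with values in $\mathcal C$, and $x(1)=X$. For $|w|\leq2$ we have
\begin{equation}\label{Eq:Small}
|D_t(w)-D_t|\leq3\sum_{j\geq0}2^j\cdot2\cdot4^{-j}b=12b .
\end{equation}

\emph{Outer circle.} Let $|w|=R:=2^{a/n}\leq2$, so that $|w^n|=A$. Then
\[
x(w)=X+(w^n-1)D+w^n(D(w)-D),
\]
and~\eqref{Eq:Small} gives $\E F(x(w))\leq B$.

\emph{Inner circle.} Let $|w|=1/8$. Summing the geometric series gives $D(w)=(1-w)\sum_jw^jD^j$. Put $h=w^nD(w)$. By Jensen's inequality with the weights above,
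\[
\|\dot h\|_2^2\leq64^{-n}\,\frac{81}{64}\Big(\sum_j8^{-j}\big(\|\dot X^j\|_2+\|\dot Y^j\|_2\big)\Big)^2\leq21\cdot64^{-n}Q .
\]
Lemma~\ref{Lem:Path}(b), applied path by path, gives $F(x(w))\leq F(Y)^{1/2}F(Y+2h)^{1/2}e^{\delta Q}$. The path
\[
Y+2h=X+(2w^n-1)D+2w^n(D(w)-D)
\]
is admissible in the definition of $B$. Hence $\E F(x(w))\leq(B\,\E F(Y))^{1/2}$.

\emph{Interpolation.} By Lemma~\ref{Lem:Path}(a), $F(X)$ is at most the average of $|w|^sF(x(w))$ over the two circles, with respect to the harmonic measure at $w=1$. Taking expectations gives, for every real $s$,
\[
\E F(X)\leq\max\big\{8^{-s}(B\,\E F(Y))^{1/2},\;R^sB\big\}.
\]
Optimizing over $s$ yields
\[
\E F(X)\leq B\big(\E F(Y)/B\big)^\theta,\qquad\theta=\frac{\log R}{2\log(8R)}\geq\frac a{8n}.
\]
Taking $Z=0$ with $c=-1$ and with $c=0$ shows that $B\geq\E F(Y)$ and $B\geq1$. The claim follows.
\hfill$\square$

\subsection{Feedback against open loop}
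\begin{theorem}\label{Thm:Limit}
Let $0<\eta<1$ and $\Lambda=\log_2\big(\Gamma/(\kappa\sqrt{1-\eta})\big)$.

\emph{(i)} For every $T>0$ and every integer $a\geq1$,
\[
J_\fb(T)\geq\Big(\tfrac12e^{-4^{a+3}\kappa T}J_\ol(T)\Big)^p,\qquad p=\frac{8(a+4+\lceil\Lambda/3\rceil)}a .
\]

\emph{(ii)} There is an absolute constant $c_1$ such that, if $\lambda_\ol\leq\lambda_0<\infty$, then
\begin{equation}\label{Eq:Main}
\lambda_\fb\leq\bar\lambda:=c_1(\lambda_0+\kappa)\Big(1+\frac{\Lambda}{\log_2(2+\lambda_0/\kappa)}\Big).
\end{equation}
Moreover, under every feedback law, $\limsup_{t\to\infty}\frac1t\log\Tr(\Pi\rho(t))\geq-\bar\lambda$ holds $\mathbb P$-almost surely.
\end{theorem}
\emph{Proof.}
Let $X,Y$ be independent Wiener processes and let $u=u(Y)$ be a feedback law. Take $E=\mathbf 1_{\Omega_T}\Pi$, where $\Omega_T$ is an event determined by $Y$ up to time $T$. Given $Y$, the mean of $\sigma[X]$ solves the master equation with the deterministic signal $u(Y)$. Therefore
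\[
\E F(X)\geq\mathbb Q(\Omega_T)J_\ol(T),\qquad
\E F(Y)=\E_{\mathbb P}\big[\mathbf 1_{\Omega_T}\Tr(\Pi\rho(T))\big].
\]
Apply Proposition~\ref{Prop:Compare} with $n=a+4+\lceil\Lambda/3\rceil$ and $b=\sqrt\kappa/(96A\Gamma)$. Then $\delta\leq21\cdot64^{-4}\kappa^2/\Gamma^2$, so $4\delta\leq\frac18$ and $16\delta/b^2\leq\kappa A^2$.

The process $D$ is a martingale with $\langle D\rangle_t=2t$. So Lemma~\ref{Lem:Growth} applies to $X+cD+Z$ with $V=0$, $\nu=3A$ and $\varepsilon=\kappa/(8\Gamma)$. By the Cauchy--Schwarz inequality and~\eqref{Eq:Q},
\[
B\leq e^{1/4}\exp\Big(\big[1+12A+18A^2+2(1+3A)^2+A^2\big]\kappa T\Big)\leq2e^{64A^2\kappa T}.
\]
We obtain
\begin{equation}\label{Eq:Event}
\mathbb Q(\Omega_T)J_\ol(T)\leq2e^{4^{a+3}\kappa T}\,\E_{\mathbb P}\big[\mathbf 1_{\Omega_T}\Tr(\Pi\rho(T))\big]^{1/p}.
\end{equation}
Taking for $\Omega_T$ the sure event proves (i). It follows that $\lambda_\fb\leq p(\lambda_0+4^{a+3}\kappa)$.

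Next suppose that $\limsup_t\frac1t\log\Tr(\Pi\rho(t))<-\lambda$ with positive $\mathbb P$-probability. Take $\Omega_T=\{\Tr(\Pi\rho(T))\leq e^{-\lambda T}\}$. Then $\mathbb P(\Omega_T)$ is bounded below for large $T$. Since $\E(\Tr\sigma(T))^2\leq e^{4\kappa T}$, we have $\mathbb Q(\Omega_T)\geq\mathbb P(\Omega_T)^2e^{-4\kappa T}$. Now~\eqref{Eq:Event} gives $\lambda\leq p\big(\lambda_0+(4^{a+3}+4)\kappa\big)$.

Finally choose $a=\lceil\frac12\log_2(2+\lambda_0/\kappa)\rceil$. Then
\[
\lambda_0+(4^{a+3}+4)\kappa\leq516(\lambda_0+\kappa),\qquad
p\leq48+\frac{6\Lambda}{\log_2(2+\lambda_0/\kappa)} .
\]
Both statements in (ii) follow, with $c_1=25000$.
\hfill$\square$

\medskip
The constant is far from optimal. The content of the theorem is its scaling and its independence of the system.

\section{Robustness of exponentially stabilizing laws}
\label{Sec:Robust}
Let $u$ be a law designed for the efficiency $\eta$ and the initial state $\rho_0$. In the \emph{perturbed loop} the true efficiency is $\eta'$ and the record reaches the controller after a delay $\tau\geq0$. The law itself is unchanged. Since it need only be defined almost everywhere on Wiener space, we fix a start-up convention. During $[0,\tau]$ the controller is fed an independent Wiener path, and afterwards the delayed increments of the record.

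\begin{theorem}\label{Thm:Robust}
There is an absolute constant $c_2>0$ with the following property. Let $0<\eta<1$ and $\lambda>0$, and suppose that the nominal loop satisfies $\E_{\mathbb P}\Tr(\Pi\rho(t))\leq Ke^{-\lambda t}$ for all $t\geq0$. If
\[
\max\{\Gamma\tau,\;|\eta'/\eta-1|\}\leq c_2\min\{\lambda/\Gamma,\;1-\eta\}^8,
\]
then the mean infidelity of the perturbed loop is at most $2K^{1/8}e^{-\lambda t/10}$ for all $t\geq0$.
\end{theorem}
\emph{Proof.}
Rescale time so that $\Gamma=1$. Let $\zeta=\min\{\lambda,1-\eta\}$, choose $A=2^n$ in $[24000/\zeta,48000/\zeta)$, and take $c_2=48000^{-8}$. Then $\tau$ and $|\eta'/\eta-1|$ are at most $A^{-8}$. The number $\bar\eta=\max\{\eta,\eta'\}$ satisfies $1-\bar\eta\geq1/A$. We use the pathwise filter with efficiency $\bar\eta$, and Proposition~\ref{Prop:Compare} with $a=n$ and $b=A^{-2}$. In particular $\delta\leq21A^{-5}$.

\emph{Coupling.} Let $W^1,W^2$ be independent two-sided Wiener processes vanishing at $0$. Let $\mathcal F_t$ be generated by their increments on $[-\tau,t]$. Set
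\begin{align*}
X&=\sqrt{\eta'/\bar\eta}\;W^1+\sqrt{1-\eta'/\bar\eta}\;W^2,\\
X'&=\sqrt{\eta/\bar\eta}\;W^1+\sqrt{1-\eta/\bar\eta}\;W^2,\qquad Y_t=X'_{t-\tau}-X'_{-\tau}.
\end{align*}
Evaluate the law $u$ on the path $t\mapsto W^1_{t-\tau}-W^1_{-\tau}$, and take $E=\Pi$.

The conditional mean of $\sigma[X]$ given $W^1$ solves~\eqref{Eq:Linear} with efficiency $\eta'$ and record $W^1$. So $\E F(X)$ is the infidelity of the perturbed loop. The same argument in the filtration $(\mathcal F_{t-\tau})$ shows that $\E F(Y)$ is the infidelity of the nominal loop. It therefore suffices to prove $B\leq2e^{600T/A}$, because $600/A\leq\lambda/40$ and $\frac18-\frac1{40}=\frac1{10}$.

\emph{Decomposition of $D$.} The martingale $M=X-X'$ has quadratic variation rate
\[
2-2\sqrt{\min\{\eta,\eta'\}/\bar\eta}\;\leq\;2A^{-8}.
\]
By Lemma~\ref{Lem:Track}, write $Y_t=\int_0^t\beta_s\,ds+O_t$ with $|O_t|\leq b$. Put $Q_0=\int_0^{T+\tau}\beta_s^2\,ds$ and $G_t=\int_t^{t+\tau}\beta_s\,ds$. Since $X'_t=Y_{t+\tau}-Y_\tau$,
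\[
X'_t-Y_t=(G_t-G_0)+(O_{t+\tau}-O_t-O_\tau),
\]
and both brackets are $\mathcal F_t$-measurable. Let $\bar G$ be $G$ truncated to $[-b,b]$, and let $V^0=(G-\bar G)-(G_0-\bar G_0)$. Then $D=M+V^0+Z^0$ with $|Z^0|\leq5b$, and
\[
\int_0^T|\dot V^0|\,dt\leq\int_0^T|\dot G|\,\mathbf 1_{\{|G|>b\}}\,dt\leq\frac{\|\dot G\|_2\|G\|_2}b\leq\frac{2\tau Q_0}b .
\]

\emph{Bound on $B$.} Lemma~\ref{Lem:Growth} applies to $X+cD+Z$ with $\nu=3A^{-3}$, $\varepsilon=22/A$ and $V=cV^0$. Its term $2\sqrt\kappa\int|\dot V|$ is at most $8A^{-5}Q_0$. Use H\"older's inequality with exponent $A/(A-1)$ for $\mathcal E_T$, and exponent $2A$ for each of $e^{2\delta Q}$ and $e^{8A^{-5}Q_0}$. By~\eqref{Eq:Q} and Lemma~\ref{Lem:Track}, the three norms are at most $e^{3T/A}$, $e^{336T/A}$ and $e^{64(T+\tau)/A}$. The remaining deterministic factor is at most $e^{(44+177T)/A}$. Hence $B\leq2e^{600T/A}$.
\hfill$\square$

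\begin{remark}
\rm Suppose that every generator leaves $\mathcal H_S$ invariant. Then $\Tr(\Pi\rho(t))$ is a nonnegative supermartingale. The maximal inequality and the Borel--Cantelli lemma show that the perturbed loop also converges almost surely, at rate at least $\lambda/10$.

Under assumptions \textbf{A1.1} and \textbf{A1.2} of~\cite{LGT}, the measurement-based laws of that paper with fixed dwell time and with hysteresis are GES in mean. For $\eta<1$, Theorem~\ref{Thm:Robust} applies to both. If their filter is started from a full-rank state, Remark~\ref{Rem:Periodic} shows that the true initial state may be arbitrary as well.
\end{remark}

\section{Examples}
\label{Sec:Examples}

\subsection{Monitored Markov chains}
The following bound is a direct application of the R\'enyi change-of-measure method of~\cite{ACD}. We include it for comparison.

\begin{proposition}\label{Prop:Classical}
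Let $\eta\in(0,1]$. Suppose that, in some orthonormal basis, $C$, $\Pi$ and all $H_k$ are diagonal and each $L_{k,l}$ is a multiple of some $e_{ij}$. Then $\lambda_\fb\leq(\sqrt{\lambda_\ol}+\sqrt{2\kappa})^2$.
\end{proposition}
\emph{Proof.}
The diagonal of~\eqref{Eq:Linear} is the Zakai equation of a controlled Markov chain $I_t$ with observation function $g(j)=2\sqrt\eta\operatorname{Re}C_{jj}$, and $g^2\leq4\kappa$. Under $\mathbb Q$, and given $Y$, the chain runs with the signal $u(Y)$. Let $\Omega_T$ be the event that $I_T$ is outside the target. The infidelity of the law is $J=\E[\mathbf 1_{\Omega_T}\mathcal E]$, where $\mathcal E$ is the stochastic exponential of $\int g(I_t)\,dY_t$ at time $T$. For $p>1$, H\"older's inequality gives
\[
J_\ol(T)\leq\mathbb Q(\Omega_T)\leq J^{1/p}\big(\E\,\mathcal E^{-1/(p-1)}\big)^{(p-1)/p}\leq J^{1/p}e^{2\kappa T/(p-1)} .
\]
Thus $\lambda_\fb\leq p\lambda_\ol+2\kappa p/(p-1)$. Minimize over $p$.
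\hfill$\square$

\subsection{Two generators that attain the logarithm}
\label{Subsec:Sharp}
\begin{theorem}\label{Thm:Sharp}
There is an absolute constant $c_3>0$ with the following property. Fix $\eta\in(0,1)$ and $\lambda_0>0$. For all sufficiently large $\Gamma$ there is a system of strength $\Gamma$ and dimension $O(\log\Gamma)$ such that:
\begin{itemize}
\item it has two generators, both leaving the target invariant, a Hermitian probe with $\|C\|=1$, and maximally mixed $\rho_0$;
\item $\lambda_\ol\leq\lambda_0$;
\item a switching law with fixed dwell time has mean rate at least
\[
c_3\,\frac{\lambda_0+\kappa}{\log(2+\lambda_0/\kappa)}\,\log\Gamma .
\]
\end{itemize}
\end{theorem}
So~\eqref{Eq:Main} is optimal up to an absolute factor as $\Gamma\to\infty$, for every $\eta<1$ and every $\lambda_0>0$.

\medskip\noindent\emph{Construction.}
The system is a counter $\mathbb C^{n+1}$, with basis $|0\rangle,\dots,|n\rangle$, tensored with a three-level \emph{cell}. The target is $|0\rangle\otimes\mathbb C^3$. In this subsection the $e_{ij}$ act on the cell, and $\kappa=\eta$. Let
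\[
C=e_{01}+e_{10},\qquad -iH_\pm=\pm g(e_{21}-e_{12})-\alpha(e_{20}-e_{02}).
\]
The generators $\mathcal L_+$ and $\mathcal L_-$ have the same noise operators:
\[
\sqrt{2\omega}\,e_{01},\qquad\sqrt v\,|j-1\rangle\langle j|\quad(1\leq j\leq n),\qquad\sqrt{2f}\,|j^+\rangle\langle j|\otimes e_{02}\quad(0\leq j\leq n).
\]
Here $0^+=0$, and $j^+=\min\{j+\ell,n\}$ for $j\geq1$. Both generators leave the target invariant. We identify a signal with $u_t\in[-1,1]$, the coefficient of $g$, and set
\begin{gather*}
\omega=\Gamma/5,\qquad\Delta=(\omega+f+\tfrac12)^{-1},\qquad g^2=\frac f{2\Delta},\\
\alpha=(1-e^{-1})^2\sqrt{\eta f/\pi},\qquad\ell=\lfloor\tfrac13\log_2\omega\rfloor .
\end{gather*}
The feedback law has dwell time $\Delta$. It is $u_t=1$ on $[0,\Delta)$ and
\begin{equation}\label{Eq:Law}
u_t=\operatorname{sign}\big(Y_{k\Delta}-Y_{(k-1)\Delta}\big),\qquad t\in[k\Delta,(k+1)\Delta),\quad k\geq1 .
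\end{equation}

The counter stays diagonal, so it is a classical variable absorbed at $0$. It goes down by one at the \emph{ticks} of an independent Poisson process of rate $v$. It goes up by $\ell$, capped at $n$, at each \emph{click}, meaning each jump $e_{02}$ of the cell. The cell evolves independently of the counter, and the controller sees neither ticks nor clicks.

The drive $\alpha$ causes clicks under every open-loop signal. The probe, however, puts a small amplitude on level $1$ whose sign is correlated with the record. The law~\eqref{Eq:Law} moves this amplitude to level $2$ with the sign that cancels the drive. The mechanism is akin to the feedback Hamiltonian of Wiseman and Milburn~\cite{WM} and to the conversion of correlation into displacement in entanglement-assisted sensing~\cite{SZZ}, where a logarithmic quantum advantage also appears.

\medskip\noindent\emph{Proof of Theorem~\ref{Thm:Sharp}.}
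We choose below a window length $s\leq1/\eta$ and integers $k,k'\geq1$, depending only on $\eta$ and $\lambda_0$. Fix $f\geq2$ with $\alpha s\geq8$, and put
\[
m_0=\ell k',\qquad n=2m_0+1,\qquad v=\frac{m_0}{2ks}.
\]
Then $\|\mathcal L_\pm\|\leq4\omega+O(\sqrt\omega)\leq\Gamma$ for large $\Gamma$.

\emph{Open loop.} Divide time into blocks of $k$ windows. Call a block \emph{good} if it contains at least $k'$ clicks and at most $m_0$ ticks. If the counter exceeds $m_0$ at the start of a good block, it is not absorbed during the block, and it exceeds $m_0$ at the end. Indeed, either it reaches the cap and ends at or above $n-m_0$, or it gains at least as much as it loses.

Initially the counter exceeds $m_0$ with probability $\frac12$. Suppose that, under every deterministic signal, each block is good with conditional probability at least $q$ given the past. Then $\lambda_\ol\leq(ks)^{-1}\log(1/q)$.

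By Markov's inequality, a block has at most $m_0$ ticks with probability at least $\frac12$. By Lemma~\ref{Lem:Cell}(a), the number of clicks in a block dominates a binomial variable with parameters $k$ and $\eta s/640$. We distinguish two cases.
\begin{itemize}
\item If $\lambda_0<10\eta$, take $s=1/\eta$ and $k=1280k'$ with $k'\geq4$. Chebyshev's inequality allows $q=\frac14$. So $\lambda_\ol\leq\lambda_0$ once $k'$ is large enough. Here $v=\ell\eta/2560$.
\item If $\lambda_0\geq10\eta$, take $k=k'=1$ and $1/s=\lambda_0/\log(1280\lambda_0/\eta)$, which lies in $[\eta,\lambda_0]$. Then $q=\eta s/1280$ is allowed, and again $\lambda_\ol\leq\lambda_0$. Here $v=\ell/(2s)$.
\end{itemize}
In both cases $v\geq c\,\ell(\lambda_0+\eta)/\log(2+\lambda_0/\eta)$ with an absolute constant $c>0$.

\emph{Feedback.} Let $N_T$ and $P_T$ count the clicks and ticks up to time $T$. By Lemma~\ref{Lem:Cell}(b), the gap $\vartheta$ following any click satisfies
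\[
\E_{\mathbb P}[e^{-\vartheta}\mid\text{past}]\leq\int_0^\infty e^{-t}K\sqrt\Delta\,(1+t)\,dt=2K\sqrt\Delta .
\]
Hence $\mathbb P(N_T\geq j+1)\leq e^T(2K\sqrt\Delta)^j$. For large $\Gamma$ we have $2^\ell\cdot2K\sqrt\Delta\leq\frac12$, so $\E_{\mathbb P}2^{\ell N_T}\leq1+2^{\ell+1}e^T$.

If the counter is not absorbed at time $T$, then $n+\ell N_T-P_T\geq0$. The infidelity is therefore at most
\[
\E_{\mathbb P}2^{n+\ell N_T-P_T}\leq2^ne^{-vT/2}\big(1+2^{\ell+1}e^T\big).
\]
The rate is at least $v/2-1$, which exceeds $v/4$ for large $\Gamma$.
\hfill$\square$

\subsection{Perfect detection}
The hypothesis $\eta<1$ cannot be removed from Theorem~\ref{Thm:Limit}.

\begin{proposition}\label{Prop:Perfect}
For $\eta=1$ and every $\Gamma\geq4$ there is a three-level system of strength $\Gamma$, with $\kappa=1$ and an invariant pure target, such that $\lambda_\ol\leq4$ and $\lambda_\fb\geq(\Gamma-2)/4$.
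\end{proposition}
\emph{Proof.}
Take the target $|0\rangle$, $\rho_0=\mathbf I/3$, $C=ie_{22}$ and $\gamma=(\Gamma-2)/2$. Four generators have Hamiltonian $\frac12(ze_{21}+\bar ze_{12})$, with $z\in\{\pm1,\pm i\}$. A fifth has the noise operator $\sqrt\gamma\,e_{01}$.

The maps $\mathcal T_{Y_t}$ are unitary conjugations, and $\mathcal D_C=\frac12\mathcal K_1^2$. The convex combination with $z_t=e^{iY_t}/2$ makes $\tilde\sigma$ evolve with the constant Hamiltonian $\frac14(e_{21}+e_{12})$. This swaps levels $1$ and $2$ exactly in time $2\pi$. Damp for time $T/2-\pi$, swap, and damp again. This gives $J_\fb(T)\leq e^{-\gamma(T/2-\pi)}$, so $\lambda_\fb\geq\gamma/2$.

Under a deterministic signal, the no-jump amplitude for remaining in $|2\rangle$ for a time $r$ has modulus at least $1-r$. Each jump $C$ resets the state to $|2\rangle$. The mean population $p(t)$ of that level therefore satisfies
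\[
p(t)\geq\tfrac13(1-t)_+^2+\int_0^t(1-r)_+^2\,p(t-r)\,dr .
\]
This gives $p\geq1/12$ on $[0,\frac12]$, and then $p\geq1/288$ on $[0,1]$. Since $\int_0^1(1-r)^2e^{4r}dr>1$, there is no first time at which $p(t)=e^{-4t}/300$. Hence $\lambda_\ol\leq4$.
\hfill$\square$

\section{Conclusion}
With one imperfect diffusive detector and bounded generators, the best feedback rate exceeds the sum of the open-loop rate and the measurement rate by at most a logarithmic factor. Quantum systems can realize this factor and classical chains cannot. The undetected part of the output, which limits the speed, also makes every law that is GES in mean robust to small delays and efficiency errors.

Our constants are large, and we have not determined the exact coefficient of $\log\Gamma$ or the best robustness margins. The proof does not treat several non-commuting probes, photon counting, or errors in the generators.

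\appendix
\section{Instrumental Results}

The first lemma uses Brownian motion conditioned to stay in an interval~\cite{Knight}.

\begin{lemma}\label{Lem:Track}
Let $X$ be a Wiener process and $b>0$. There is a continuous process $\beta$, adapted to $X$, such that $|X_t-\int_0^t\beta_s\,ds|\leq b$ for all $t$ and
\[
\E\exp\Big(s\int_0^T\beta_t^2\,dt\Big)\leq e^{8sT/b^2},\qquad0\leq s\leq\tfrac18 .
\]
\end{lemma}
\emph{Proof.}
Let $k=\pi/(2b)$. Solve $dO=dX-\beta\,dt$ with $\beta=k\tan(kO)$ and $O_0=0$, up to the exit from $(-b,b)$. By It\^o's formula,
\[
\cos(kO_t)^{-1/2}\exp\Big(\frac18\int_0^t\beta_s^2\,ds-\frac{k^2t}4\Big)
\]
is a positive local martingale starting at $1$. Its first factor diverges at $\pm b$, so $O$ never exits. That factor is at least $1$, and $k^2/4\leq b^{-2}$, which gives the claim for $s=\frac18$. Jensen's inequality gives it for smaller $s$.
\hfill$\square$

\begin{lemma}\label{Lem:Growth}
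Let $X$ be an $(\mathcal F_t)$-Wiener process and $u$ a progressively measurable signal. Let $x=X+cM+V+Z$, where $c\in\mathbb C$ and all processes are adapted, continuous and vanish at $0$. Suppose that $M$ is a real martingale with $|c|^2d\langle M\rangle\leq\nu^2dt$, that $V$ is absolutely continuous, and that $\sqrt\kappa\,|Z_t|\leq\varepsilon\leq\frac14$. Then
\[
\Tr\sigma_T[x]\leq\mathcal E_T\exp\Big(2\varepsilon+(8\varepsilon\Gamma+4\kappa\nu+2\kappa\nu^2)T+2\sqrt\kappa\int_0^T|\dot V|\,dt\Big),
\]
where $\mathcal E_T>0$ satisfies $(\E\,\mathcal E_T^q)^{1/q}\leq\exp\big(2(q-1)\kappa(1+\nu)^2T\big)$ for all $q\geq1$.
\end{lemma}
\emph{Proof.}
Put $\hat\sigma=\mathcal T_{-Z}\sigma[x]=\mathcal T_{X+cM+V}\tilde\sigma$, which is positive and nonzero. Since $\mathcal K_1$ commutes with $\mathcal T_Z$, It\^o's formula gives
\begin{align*}
d\hat\sigma={}&\big(\mathcal T_{-Z}\mathcal L_u\mathcal T_Z+\mathcal K_{\dot V}\big)\hat\sigma\,dt+\mathcal K_1\mathcal K_c\hat\sigma\,d\langle X,M\rangle+\tfrac12\mathcal K_c^2\hat\sigma\,d\langle M\rangle\\
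&+\mathcal K_1\hat\sigma\,dX+\mathcal K_c\hat\sigma\,dM .
\end{align*}
We have $\Tr\mathcal L_u(\hat\sigma)=0$ and $\|\mathcal T_{-Z}\mathcal L_u\mathcal T_Z-\mathcal L_u\|\leq(e^{4\varepsilon}-1)\Gamma\leq8\varepsilon\Gamma$. So $d\Tr\hat\sigma=\Tr\hat\sigma\,(\phi\,dt+dN)$, where
\[
\phi\leq8\varepsilon\Gamma+4\kappa\nu+2\kappa\nu^2+2\sqrt\kappa\,|\dot V|,
\]
and $N$ is a martingale with $d\langle N\rangle\leq4\kappa(1+\nu)^2dt$. Let $\mathcal E$ be the stochastic exponential of $N$, and use $\Tr\sigma_T[x]\leq e^{2\varepsilon}\Tr\hat\sigma_T$.
\hfill$\square$

\begin{lemma}\label{Lem:Cell}
Consider the cell of Section~\ref{Subsec:Sharp}, with $s\leq1/\eta$, $f\geq2$ and $\alpha s\geq8$ fixed. There is a constant $K$ such that the following holds for all large $\omega$.

\emph{(a)} Under any deterministic signal and from any state, a click occurs within time $s$ with probability at least $\eta s/640$.

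\emph{(b)} Under the law~\eqref{Eq:Law}, given the record and the clicks up to a click, another click occurs within time $t$ with probability at most $K\sqrt\Delta\,(1+t)$.
\end{lemma}
\emph{Proof.}
Let $\sigma$ solve~\eqref{Eq:Linear} for the cell alone, with the click term $2fe_{02}\sigma e_{20}$ removed. The probability of a click in a time interval starting at the initial time is $2f\int\E\sigma_{22}$. The real parts $r_{ij}=\operatorname{Re}\sigma_{ij}$ satisfy
\begin{align}
dr_{11}&=(-2\omega r_{11}+r_{00}-r_{11}-2gu\,r_{21})\,dt+2\sqrt\eta\,r_{10}\,dY,\label{Eq:11}\\
dr_{22}&=(-2fr_{22}+2gu\,r_{21}-2\alpha r_{20})\,dt,\label{Eq:22}\\
dr_{10}&=(-\omega r_{10}-gu\,r_{20}+\alpha r_{21})\,dt+\sqrt\eta\,(r_{00}+r_{11})\,dY,\label{Eq:10}\\
dr_{20}&=\big(-(f+\tfrac12)r_{20}+gu\,r_{10}-\alpha(r_{00}-r_{22})\big)\,dt+\sqrt\eta\,r_{21}\,dY,\label{Eq:20}\\
dr_{21}&=\big(-r_{21}/\Delta+gu(r_{11}-r_{22})-\alpha r_{10}\big)\,dt+\sqrt\eta\,r_{20}\,dY.\label{Eq:21}
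\end{align}
Also $|r_{ij}|\leq\Tr\sigma$, $\E\Tr\sigma\leq1$, and $\eta f/20\leq\alpha^2\leq f$.

(a) Take means, which removes the $dY$ terms, and integrate over $[0,s]$. Let $P=2f\int r_{22}$. We may assume $P\leq\frac12$, so that $r_{00}-r_{22}\geq\frac12-r_{11}-2r_{22}$. As $\omega\to\infty$, uniformly in the signal and the state, \eqref{Eq:11} and~\eqref{Eq:10} give
\[
\int r_{11}=o(1),\qquad g\int|r_{10}|\leq\frac{g^2}\omega\int|r_{20}|+o(1),\qquad\frac{g^2}\omega\to\frac f2 .
\]
Integrating~\eqref{Eq:20}, and using $|r_{20}|\leq\min\{\frac12,\sqrt{r_{22}}\}$, we get for large $\omega$
\[
\frac{\alpha s}2\leq1+\frac{\alpha P}f+2f\int|r_{20}|+o(1)\leq2+\sqrt{2fsP}.
\]
Since $\alpha s\geq8$, it follows that $P\geq\alpha^2s/(32f)\geq\eta s/640$.

(b) Start from $\sigma=e_{00}$ at the click time $t_0$, and let $\E$ be conditional on the record up to $t_0$. Constants in $O(\cdot)$ depend only on $f$. By~\eqref{Eq:11}, $\E r_{11}\leq(1+2g)/(2\omega)=O(\sqrt\Delta)$. By~\eqref{Eq:21}, $r_{21}=U+\sqrt\eta\,I$, where
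\begin{align*}
U_t&=\int_{t_0}^te^{-(t-t')/\Delta}\big(gu(r_{11}-r_{22})-\alpha r_{10}\big)(t')\,dt',\\
I_t&=\int_{t_0}^te^{-(t-t')/\Delta}r_{20}(t')\,dY_{t'} .
\end{align*}
Integrals without limits are over $[t_0,t_0+t]$. Since $g^2\Delta=f/2$,
\begin{equation}\label{Eq:U}
g\int\E|U|\leq\frac f2\int\E r_{22}+O(\sqrt\Delta)\,t .
\end{equation}

Consider a dwell interval $[k\Delta,(k+1)\Delta)$ with $t_1:=(k-1)\Delta\geq t_0$. On it, $u$ is centered, independent of $\mathcal F_{t_1}$, and known at time $t_1+\Delta$. So only the part of $I$ over $[t_1,t_1+\Delta]$ contributes to $\E[uI]$. By~\eqref{Eq:20} and $g^2\Delta^2=O(\Delta)$,
\[
\E\big[(r_{20}(t')-r_{20}(t_1))^2\mid\mathcal F_{t_1}\big]=O(\Delta)\,(\Tr\sigma(t_1))^2,\qquad t_1\leq t'\leq t_1+2\Delta .
\]
By the It\^o isometry, replacing $r_{20}(t')$ by $r_{20}(t_1)$ changes $\E[uI]$ by $O(\Delta)$. For deterministic $\varphi$,
\[
\E\Big[u\int_{t_1}^{t_1+\Delta}\varphi\,dY\,\Big|\,\mathcal F_{t_1}\Big]=\sqrt{\frac2{\pi\Delta}}\int_{t_1}^{t_1+\Delta}\varphi\,dt' .
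\]
The integral of $e^{-(t-t')/\Delta}$ over the product of the two consecutive intervals is $\Delta^2(1-e^{-1})^2$. By the choice of $\alpha$,
\[
g\sqrt\eta\int_{k\Delta}^{(k+1)\Delta}\E[uI]=\alpha\Delta\,\E r_{20}(t_1)+O(\Delta^{3/2})=\alpha\int_{k\Delta}^{(k+1)\Delta}\E r_{20}+O(\Delta^{3/2}).
\]

The part of $[t_0,t_0+t]$ not covered by such intervals has length at most $3\Delta$. Since $\sqrt\eta\,\E|I|\leq\E|r_{21}|+\E|U|=O(1)$, it contributes $O(\sqrt\Delta)$. Together with~\eqref{Eq:U}, this gives
\[
\int\E[gu\,r_{21}-\alpha r_{20}]\leq\frac f2\int\E r_{22}+O(\sqrt\Delta)(1+t).
\]
Integrating~\eqref{Eq:22} now yields $0\leq\E r_{22}(t_0+t)\leq-f\int\E r_{22}+O(\sqrt\Delta)(1+t)$, which proves (b).
\hfill$\square$

\end{document}
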